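# The Computational Threshold for Finite-Field Matrix Completion from Uniform and Power-Law Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascading algorithm of Meka, Jain and Dhillon completes a low-rank matrix by solving linear equations, so it can be run over any field. It does well on heavy-tailed samples, but at large rank it needs almost every entry when the samples are uniform. We show that over $\mathbb F_3$ every efficient algorithm faces essentially the same obstacle. We use three assumptions from cryptography: quasi-abelian syndrome decoding, local pseudorandom generators, and learning parity with noise. For any rank $k\ge n^{\kappa}$, a random constant fraction of the entries of a uniformly random $n\times n$ matrix of rank $k$ is indistinguishable from independent random symbols. For power-law samples with exponent $\beta>2$, efficient recovery requires

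$$\Theta\Big(nk\cdot\max\big\{1,\ (n/k)^{(\beta-3)/(\beta-1)}\big\}\Big)$$

entries, and cascading attains this bound. Over the reals, we rule out efficiently constructible completion formulas of polynomial degree and bit length at constant sampling density.

## 1 Introduction

Recovering a low-rank matrix from some of its entries is a basic task in learning, coding and signal processing. How hard it is depends on which entries are revealed and on the underlying field.

Formally, let $M\in\mathbb F^{n\times n}$ have rank at most $k$, and let $\mathcal P_\Omega(M)$ be its restriction to $\Omega\subseteq[n]\times[n]$. The task is to recover $M$ by finding

$$X,Y\in\mathbb F^{n\times k}\quad\text{with}\quad \mathcal P_\Omega(XY^T)=\mathcal P_\Omega(M). \tag{1.1}$$

We regard $\Omega$ as a bipartite *sampling graph*. The known methods are broadly of two kinds.

- **Analytic methods**, such as trace-norm minimization [6], work over the reals. They recover incoherent matrices from $O(nk\log n)$ uniformly random entries [13, 23].
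- **Algebraic methods** use only field operations. The basic example is information cascading matrix completion (ICMC) of Meka, Jain and Dhillon [18]. It fixes $k$ rows of $X$, and then computes any row of $X$ or $Y$ that is determined by its previously computed neighbors.

For uniform samples, the guarantee for ICMC allows only an $O((\log n)/k)$ fraction of the entries to be missing. The experiments in [18] indicate that power-law samples are far more favorable. Is this a peculiarity of one algorithm, or do heavy tails make the equations (1.1) easier to solve? Over the reals the question concerns only algebraic methods. Over a finite field it can be asked about all algorithms.

We answer it over $\mathbb F_3$, under assumptions [H1]–[H3] of Section 2.2. Our instances have uniformly random factors, independently sampled positions and no noise. The contributions are as follows.

- **Uniform samples are hard.** For $k\ge n^\kappa$, a constant fraction of the entries is pseudorandom (Theorem 3.4). No efficient algorithm predicts a missing entry noticeably better than by guessing (Theorem 4.1).
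- **Cascading is optimal for every power law.** We determine the number of entries needed by efficient algorithms, up to constants, for every exponent $\beta>2$ (Theorem 4.2). It is $O(nk)$ for $\beta\le3$, and larger by a power of $n/k$ for $\beta>3$.
- **Exact formulas over the reals are also limited.** At constant density, rational formulas of polynomial degree and bit length for the missing entries cannot be constructed efficiently (Corollary 3.5).
- **Unconditional evidence.** The consequence of [H1] that we use holds against all linear tests (Proposition 5.1).

## 2 Previous Work and Preliminaries

Following Candès and Recht [6], the optimal sampling rate for incoherent real matrices was recently obtained by Hariri [13] and Yan et al. [23]. Kelner et al. [16] recover most rows and columns with no incoherence assumption. These methods rely on norms and singular values. Király, Theran and Tomioka [17] develop an algebraic theory of completion. They give efficient reconstruction for rank one and for patterns that can be solved minor by minor.

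Over finite fields, Tan, Balzano and Draper [22] study the information-theoretic limits of rank minimization. Saunderson, Fazel and Hassibi [20] give completion algorithms over $\mathbb F_2$ with running time $n^{O(k)}$. Soleymani et al. [21] study further bounds and belief propagation.

The NP-hardness results of Peeters [19], Hardt et al. [12] and Chawin and Haviv [8] choose the observed positions adversarially. Average-case reductions are known for noisy tensor completion [2]. We know of no earlier reduction for noiseless completion of a uniformly random matrix from a constant fraction of uniformly random entries.

From now on $\mathbb F=\mathbb F_3$. A *random rank-$k$ matrix* is $XY^T$ with $X,Y$ independent and uniform in $\mathbb F^{n\times k}$. The rows of the factors are $x_i$ and $y_j$. We write $U$ for a uniform matrix and $\mathcal O_\Omega(M)=(\Omega,\mathcal P_\Omega(M))$.

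*Efficient* means computable by randomized circuits of polynomial size. We write $A\approx B$ if every efficient test distinguishes $A$ from $B$ with negligible advantage, that is, advantage smaller than every inverse polynomial. This relation is preserved by efficient maps. By the usual hybrid argument, it extends to polynomially many independent copies of efficiently samplable distributions.

### 2.1 Random Graph Models

In all our models, each position $(i,j)$ is observed independently with some probability $\pi_{ij}$, and $\Omega$ is independent of $M$. The Erdős–Rényi model $\mathrm{ER}(p)$ has $\pi_{ij}=p$. For $\beta>2$, the power-law model $\mathrm{PL}(\beta,d)$ has

$$\pi_{ij}=\min\Big\{1,\ \frac dn\Big(\frac{n^2}{ij}\Big)^{\gamma}\Big\},\qquad \gamma=\frac1{\beta-1}. \tag{2.1}$$

This is the Chung–Lu–Vu model [9] with weights proportional to $i^{-\gamma}$ and probabilities truncated at one. For $d\le n$, the expected number of entries lies between $nd$ and $nd/(1-\gamma)^2$.

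Statistically, both models are easy. Suppose all $\pi_{ij}\ge d/n$. The probability that some matrix of rank at most $k$ fits the observations and differs from $M$ in at least $\varepsilon n^2$ places is at most $3^{2nk}e^{-\varepsilon nd}$. So exhaustive search finds all but an $\varepsilon$ fraction of $M$ once $d\ge3k/\varepsilon$.

### 2.2 Hardness Assumptions

For $u,z\in\mathbb F_2^\ell$, let $\chi_u(z)=(-1)^{u\cdot z}\in\mathbb F$. Since 2 is invertible in $\mathbb F$, these characters form a basis of the functions $\mathbb F_2^\ell\to\mathbb F$. A *random $t$-sparse function* is

$$f=\sum_{r=1}^t c_r\chi_{u_r},$$

where the $c_r\in\{\pm1\}$ and $u_r\in\mathbb F_2^\ell$ are independent and uniform. Let $\nu$ be the law of the sum of two random signs in $\mathbb F$. Thus $\nu(0)=1/2$ and $\nu(1)=\nu(-1)=1/4$.

**H1 (Quasi-abelian syndrome decoding [3]).** There are positive integers $b,C$ with the following property. Let $a_1,\dots,a_b$ be uniform functions on $\mathbb F_2^\ell$, and let $f_0,\dots,f_b$ be random $\ell^C$-sparse functions, all independent. Then the table of values of

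$$(a_1,\dots,a_b,\ f_0+a_1f_1+\dots+a_bf_b)$$

is indistinguishable from uniform by circuits of size $\mathrm{poly}(\ell)$.

**H2 (Local pseudorandom generators [10, 15]).** For some $\tau>0$, there is a pseudorandom generator from $\lambda$ bits to $\lambda^{1+\tau}$ bits in which each output depends on $O(1)$ inputs.

**H3 (Learning parity with noise over $\mathbb F_3$ [14]).** For every $n=\mathrm{poly}(\lambda)$, the pair $(A,As+e)$ is indistinguishable from uniform. Here $A\in\mathbb F^{n\times\lambda}$ and $s\in\mathbb F^\lambda$ are uniform, and $e\sim\nu^n$.

Assumptions [H2] and [H3] are long-standing. Composing the generator in [H2] with itself a constant number of times gives any polynomial stretch, still with constant locality.

Assumption [H1] is an asymptotic form of the assumption of Bombar et al. [3] for the ring $\mathbb F_3[\mathbb Z_2^\ell]$. Their attacker may read the whole table, whereas ours reads only $\mathrm{poly}(\ell)$ of its $2^\ell$ positions. It is the least studied of the three assumptions, and Bouillaguet et al. [5] have broken concrete parameter sets with small sparsity. We know of no attack whose running time is polynomial in the sparsity and in $\ell$.

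We use [H1] only through the following property.

**Definition 2.1** *Let $Z$ contain each point of $\mathbb F_2^\ell$ independently with probability $\rho$, and let $f$ be a random $\ell^C$-sparse function. Sparse interpolation is $(\rho,C)$-hard if circuits of size $\mathrm{poly}(\ell)$ cannot distinguish the table of $f$ from that of a uniform function, when both are left blank outside $Z$.*

Assumption [H1] implies $(3^{-b},C)$-hardness. Indeed, take $Z$ to be the set of common zeros of $a_1,\dots,a_b$. On this set the last component equals $f_0$. This observation is the starting point of [5].

## 3 Matrix Completion from Sparse Interpolation

If $f$ is $t$-sparse, every matrix with entries $f(\alpha_i+\alpha'_j)$ has rank at most $t$. This classical fact underlies Prony's method, and a related observation appears in [4]. Such matrices are far from random, because each column of their factors is generated from only $\ell$ random bits.

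Our main idea is to use the hidden frequencies of $f$ as the seeds of a local pseudorandom generator. The factors then look random. Locality ensures that each matrix entry is still a combination of a constant number of values of $f$, so it is known with constant probability.

Assume [H2], [H3] and $(\rho,C)$-hardness. Fix $0<\kappa<1$, let $n^\kappa\le k\le n$, and set

$$\lambda=\lceil n^{\kappa/(2C)}\rceil,\qquad m=\lceil\log_2n\rceil,\qquad \ell=\lambda+2m,\qquad t=\ell^C.$$

For large $n$ we have $t\le k/2$. The parameters $n$, $\lambda$, $\ell$ and $k-t$ are polynomially related. Identify $[n]$ with a subset of $\mathbb F_2^m$, and write points of $\mathbb F_2^\ell$ as triples $(a,i,j)$ with $a\in\mathbb F_2^\lambda$.

Let $\Gamma:\mathbb F_2^\lambda\to\{\pm1\}^{4n}$ be a pseudorandom generator with constant locality $D=D(\kappa,C)$. Define the $\mathbb F$-valued functions

$$g_i=\Gamma_{2i-1}+\Gamma_{2i},\qquad g'_j=\Gamma_{2n+2j-1}+\Gamma_{2n+2j}.$$

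Choose $4D$ coordinates that include all those on which $g_ig'_j$ depends. Let $A_{ij}\subseteq\mathbb F_2^\lambda$ be the set of the $L=2^{4D}$ vectors supported on these coordinates. Expanding in characters gives coefficients $h_{ij}(a)\in\mathbb F$ with

$$g_i(s)g'_j(s)=\sum_{a\in A_{ij}}h_{ij}(a)(-1)^{s\cdot a}. \tag{3.1}$$

For any $f:\mathbb F_2^\ell\to\mathbb F$, define the $n\times n$ matrix $B(f)$ by

$$B(f)_{ij}=\sum_{a\in A_{ij}}h_{ij}(a)f(a,i,j). \tag{3.2}$$

---

$\mathsf{REDUCE}(Z,f|_Z)$:

1. Let $\Omega$ consist of the pairs $(i,j)$ such that $(a,i,j)\in Z$ for every $a\in A_{ij}$.
2. Draw independent uniform matrices $X_0,Y_0\in\mathbb F^{n\times(k-t)}$.
3. Output $\mathcal O_\Omega\big(X_0Y_0^T+B(f)\big)$.

---

This procedure has polynomial size and reads $Ln^2$ positions of its input.

**Lemma 3.1** *The graph $\Omega$ has law $\mathrm{ER}(\rho^L)$ and is independent of $f$. For large $n$, if $f$ is a uniform function then $B(f)$ is a uniform matrix.*

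**Proof** The sets $A_{ij}\times\{i\}\times\{j\}$ are disjoint and have size $L$. This proves the first statement.

For the second, by disjointness it suffices that none of the linear forms (3.2) is zero. If one were zero, then $g_ig'_j$ would vanish on every seed. The same expression in four truly random signs is nonzero with probability $1/4$. This would distinguish $\Gamma$ from random with advantage $1/4$, which is impossible for large $n$. $\square$

**Lemma 3.2** *If $f$ is a random $t$-sparse function, then $B(f)\approx EF^T$, where $E,F\in\mathbb F^{n\times t}$ have independent entries with law $\nu$.*

**Proof** Write $u_r=(s_r,v_r,w_r)$. Substituting $f$ into (3.2) and using (3.1) gives

$$B(f)_{ij}=\sum_{r=1}^t\Big[c_r(-1)^{v_r\cdot i}g_i(s_r)\Big]\Big[(-1)^{w_r\cdot j}g'_j(s_r)\Big]. \tag{3.3}$$

The seeds $s_1,\dots,s_t$ are independent and uniform, and they enter (3.3) only through $\Gamma(s_1),\dots,\Gamma(s_t)$. Replacing these $t$ strings by uniform ones therefore gives an indistinguishable distribution.

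After the replacement, the $2nt$ values standing for $g_i(s_r)$ and $g'_j(s_r)$ are independent with law $\nu$. They are also independent of the signs multiplying them in (3.3). Since $\nu$ is symmetric, those signs do not change their joint law. $\square$

The entries of $E$ and $F$ are biased. We remove the bias by hiding their columns in a random subspace, a device that goes back to Alekhnovich [1].

**Lemma 3.3** *The matrix $X_0Y_0^T+EF^T$ is indistinguishable from a random rank-$k$ matrix.*

**Proof** Let $S\in\mathbb F^{(k-t)\times t}$ and $X_1,Y_1\in\mathbb F^{n\times t}$ be uniform and independent of everything else. We have

$$X_0Y_0^T+(X_0S+E)F^T=X_0(Y_0+FS^T)^T+EF^T.$$

The matrix $Y_0+FS^T$ is uniform and independent of $(X_0,E,F)$. So the left side has the same law as $X_0Y_0^T+EF^T$.

Applying [H3] one column at a time gives $(X_0,X_0S+E)\approx(X_0,X_1)$. Hence

$$X_0Y_0^T+EF^T\approx X_0Y_0^T+X_1F^T.$$

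In the same way, the right side has the law of $X_0Y_0^T+X_1(Y_0S+F)^T$. By [H3] this is indistinguishable from $X_0Y_0^T+X_1Y_1^T$, which is a random rank-$k$ matrix. $\square$

The three lemmas give our main theorem.

**Theorem 3.4** *Assume [H1]–[H3]. For every $0<\kappa<1$ there is a constant $p_0=p_0(\kappa)>0$ such that the following holds. If $n^\kappa\le k\le n$, $M$ is a random rank-$k$ matrix and $\Omega\sim\mathrm{ER}(p_0)$, then*

$$\mathcal O_\Omega(M)\approx\mathcal O_\Omega(U).$$

**Proof** Take $p_0=\rho^L$. If $f$ is sparse, the output of $\mathsf{REDUCE}$ is indistinguishable from $\mathcal O_\Omega(M)$. This follows from Lemmas 3.2 and 3.3, because $\Omega$ is independent of the matrix. If $f$ is uniform, the output has exactly the law of $\mathcal O_\Omega(U)$, by Lemma 3.1. The two outputs are indistinguishable by $(\rho,C)$-hardness. $\square$

**Remark:** The constant $p_0$ obtained from [H1] is small. However, $L$ does not depend on $\rho$. So if a single exponent $C$ gives $(\rho,C)$-hardness for all $\rho<1$, the theorem holds for every constant $p_0<1$. Section 5 gives evidence for this stronger statement.

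The theorem also limits exact methods over the reals. Fix a positive integer $c$. Say that an algorithm *writes formulas* for $\Omega$ if, for each missing position $e$, it outputs straight-line programs over $\{1,+,-,\times\}$ for polynomials $P_e,Q_e$ in the observed entries such that:

- their degrees are at most $n^c$, and their coefficients have absolute value at most $2^{n^c}$;
- $M_e=P_e/Q_e$ for $M=XY^T$, for all real $(X,Y)$ in some set of positive measure.

By Cramer's rule, ICMC provides such formulas whenever its cascade finishes in a bounded number of rounds, as it does in [18, Theorem 4.1].

**Corollary 3.5** *Assume [H1]–[H3]. Let $n^\kappa\le k\le n$ and $p\le p_0(\kappa/2)/2$. For large $n$, no efficient algorithm writes formulas for $\Omega\sim\mathrm{ER}(p)$ with probability at least $3/4$.*

**Proof** Choose $s=O(\log n)$ with $3^s\ge8n^c$. Write $K=\mathbb F_{3^s}=R/3R$, where $R=\mathbb Z[\theta]/(g)$ and $g$ is monic of degree $s$ and irreducible modulo 3.

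Let $M_0,\dots,M_{s-1}$ be independent random rank-$\lfloor k/s\rfloor$ matrices, and let $\Omega^+\sim\mathrm{ER}(p_0(\kappa/2))$. The matrix $\sum_a\theta^aM_a$ has rank at most $k$ over $K$. Applying Theorem 3.4 to one $M_a$ at a time shows that its restriction to $\Omega^+$ is indistinguishable from uniform. We use the supposed algorithm to contradict this.

Subsample $\Omega^+$ to obtain $\Omega\sim\mathrm{ER}(p)$, and choose $e\in\Omega^+\setminus\Omega$. Such a position exists except with negligible probability. Run the algorithm and put $\Phi(z)=P_e(z)-z_eQ_e(z)$.

For $z\in K^{\Omega^+}$, lift its coordinates to $R$ using the digits $0,1,2$. Let $\operatorname{val}(z)$ be the largest $j\le n^c+1$ such that the value of $\Phi$ at this lift lies in $3^jR$. We compute it efficiently by running the programs modulo $3^{n^c+1}$. On input $z$, our test draws a uniform $z'$ and returns the sign of $\operatorname{val}(z)-\operatorname{val}(z')$. For uniform $z$, its mean is zero by symmetry.

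Suppose the algorithm succeeds. Then $\Phi\ne0$, while $\Phi(XY^T)=0$ as a polynomial in $X,Y$. Let $3^v$ be the largest power of 3 dividing all coefficients of $\Phi$, so that $v\le n^c$. The polynomial $\bar\Phi=3^{-v}\Phi\bmod3$ is nonzero and vanishes on all matrices of rank at most $k$ over $K$. Hence $\operatorname{val}(z)>v$ on low-rank inputs.

Since $\deg\bar\Phi\le2n^c$, the Schwartz–Zippel lemma gives $\operatorname{val}(z')=v$ with probability at least $3/4$. On low-rank inputs the test therefore returns $+1$ with probability at least $9/16-o(1)$. Its mean is at least $1/8-o(1)$, a contradiction. $\square$

## 4 Hardness and Cascading in Random Graphs

We next show that hardness survives the presence of up to $k/4$ hubs on each side, even if their rows and columns are observed completely.

**Theorem 4.1** *Assume [H1]–[H3]. Let $M$ be a random rank-$k$ matrix with $n^\kappa\le k\le n$, and let $0\le h\le k/4$ be an integer. Suppose that $\pi_{ij}\le p_0/2$ for all $i,j>h$, where $p_0=p_0(\kappa/2)$. Then the output $\widehat M$ of any efficient algorithm given $\mathcal O_\Omega(M)$ satisfies*

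$$\Pr[\widehat M=M]\le n^{-\omega(1)},\qquad \max_{i,j>h}\ \Pr\big[\widehat M_{ij}=M_{ij}\ \big|\ (i,j)\notin\Omega\big]\le\frac13+n^{-\omega(1)}.$$

**Proof** Call the positions with $i,j>h$ the *interior*. Condition on $x_1,\dots,x_h$ and $y_1,\dots,y_h$, and set

$$W=\{y_1,\dots,y_h\}^\perp,\qquad W'=\{x_1,\dots,x_h\}^\perp.$$

Both spaces have codimension at most $h$, so the standard pairing on $W\times W'$ has rank at least $k'=k-2h$. Choose $k\times k'$ matrices $S$ and $T$, with columns in $W$ and $W'$ respectively, such that $S^TT=I$. Then $\Pi=TS^T$ is idempotent, and

$$M=(XT)(YS)^T+X(I-\Pi)Y^T=:M'+M_0. \tag{4.1}$$

The first $h$ rows of $XT$ and of $YS$ vanish. For a uniform row vector $x$, the projections $x\Pi$ and $x(I-\Pi)$ are independent, and $xT=x\Pi T$ is uniform. The same holds for the rows of $Y$, with $\Pi^T$ and $S$ in place of $\Pi$ and $T$. Finally, $M_0$ depends only on $X(I-\Pi)$ and $Y(I-\Pi^T)$.

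Thus $M'$ vanishes outside the interior. On the interior it is a random rank-$k'$ matrix independent of $M_0$. Since $k/2\le k'\le n-h$, Theorem 3.4 applies to it with exponent $\kappa/2$.

Now suppose we are given an interior graph $\Omega^+\sim\mathrm{ER}(p_0)$, with values that either come from $M'$ or are uniform. Sample $M_0$ independently and add it to these values. Form $\Omega$ by keeping each $(i,j)\in\Omega^+$ with probability $\pi_{ij}/p_0$ and sampling the positions outside the interior directly. At those positions use the values of $M_0$. Run the algorithm on the result. In the first case its input has the law of $\mathcal O_\Omega(M)$.

Test whether $\widehat M$ agrees with all the withheld values on $\Omega^+\setminus\Omega$. Except with negligible probability there are at least $n$ of them. In the uniform case they are independent of $\widehat M$, so the test passes with negligible probability. Theorem 3.4 gives the first bound.

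For the second, fix an interior position $e$. Accept if $e\in\Omega^+\setminus\Omega$ and $\widehat M_e$ equals the withheld value. The event $e\in\Omega^+\setminus\Omega$ has probability at least $p_0/2$. Conditioning on it gives $\Omega$ the same law as conditioning on $e\notin\Omega$. In the uniform case, the conditional acceptance probability is exactly $1/3$. Theorem 3.4 now gives the second bound. $\square$

For the matching algorithm we use ICMC with one change. Over a small field, $k$ neighbors need not give independent equations. We therefore infect a vertex when the vectors of its infected neighbors span $\mathbb F^k$. Part (a) below is a short adaptation of the cascade argument in [18].

**Theorem 4.2** *Fix $\beta>2$ and $0<\kappa<1$. Let $M$ be a random rank-$k$ matrix with $n^\kappa\le k\le n/2$, let $\Omega\sim\mathrm{PL}(\beta,d)$, and put*

$$d^*=k\cdot\max\big\{1,\ (n/k)^{(\beta-3)/(\beta-1)}\big\}.$$

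*(a) If $d\ge6d^*$, then ICMC recovers $M$ in polynomial time with probability $1-o(1)$.*

*(b) Under [H1]–[H3], there is a constant $c=c(\beta,\kappa)>0$ such that, if $d\le cd^*$, every efficient algorithm recovers $M$ with probability $o(1)$.*

**Proof** Note that $(\beta-3)/(\beta-1)=1-2\gamma$.

(a) Put $s=6k$. If $s\ge n$, then $d\ge n$ and every entry is observed. Otherwise, for $s\le j\le n$,

$$j\,\pi_{jj}=\min\big\{j,\ d(j/n)^{1-2\gamma}\big\}\ge s. \tag{4.2}$$

For $\gamma\le1/2$, the inequality follows from $j\ge k$ and the definition of $d^*$. For $\gamma>1/2$, it follows from $d\ge s$.

Taking $j=s$ gives $\pi_{ss}=1$, so the leading $s\times s$ block is fully observed. With probability at least $1-2\cdot3^{k-s}$, the first $s$ rows of both $X$ and $Y$ have rank $k$. Start ICMC from $k$ linearly independent rows of this block. It computes the first $s$ rows of both factors, up to the change of basis $(X,Y)\mapsto(XG,YG^{-T})$, which preserves $M$.

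For $j>s$, monotonicity of $\pi$ and (4.2) give

$$\sum_{i<j}\pi_{ij}\ge(j-1)\pi_{jj}\ge3k.$$

Fix a nonzero $v\in\mathbb F^k$. The probability that $v$ is orthogonal to $x_i$ for every observed $(i,j)$ with $i<j$ is

$$\prod_{i<j}\Big(1-\tfrac23\pi_{ij}\Big)\le e^{-2k}.$$

So the earlier neighbors of column $j$ fail to span $\mathbb F^k$ with probability at most $3^ke^{-2k}\le2^{-k}$. The same bound holds for row $j$. Except with probability $2n2^{-k}$, induction on $j$ shows that the cascade computes every remaining row of both factors.

(b) Suppose first that $\beta\ge3$, so that $d^*/n=(k/n)^{2\gamma}$ and $2\gamma\le1$. Let $h=\lfloor k/4\rfloor$. For $i,j>h$,

$$\pi_{ij}\le\frac dn\Big(\frac{4n}{k}\Big)^{2\gamma}\le4c.$$

Theorem 4.1 applies with $c=p_0(\kappa/2)/8$.

For $\beta<3$ no assumption is needed. Take $c=(1-\gamma)^2/4$. Then $\mathbb E|\Omega|\le nk/4$, so $|\Omega|\le nk/2$ with probability $1-o(1)$ by the Chernoff bound. Also, $Y$ has rank $k$ with probability $1-o(1)$.

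Condition on such $\Omega$ and $Y$, and on the algorithm's coins. The matrix $M$ is uniform over $3^{nk}$ possibilities, while the algorithm has at most $3^{nk/2}$ possible inputs. It therefore succeeds with probability at most $3^{-nk/2}$. $\square$

**Remark:** When $k=o(n)$, efficient recovery from $O(nk)$ entries is possible, under our assumptions, exactly for $\beta\le3$. For $\beta>3$, the threshold is the point at which the heaviest $\Theta(k)$ rows and columns meet in a dense block. Below it lies a polynomially wide range, for $k\le n^{1-\Omega(1)}$, in which exhaustive search finds almost all of $M$ and efficient algorithms cannot predict a missing interior entry.

Two questions remain open. The first is whether hardness holds for arbitrary weight sequences in which a cascade starts but stalls at a later scale. The second is whether Theorem 3.4 holds in characteristic two, where the expansion (3.1) is unavailable.

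## 5 Evidence for the Interpolation Assumption

Many attacks on decoding problems look for a biased linear combination of the observed values. We prove that no such attack applies to Definition 2.1. The combination may depend arbitrarily on $Z$ and may use the whole table.

**Proposition 5.1** *Fix $\rho<1$. With probability $1-o(1)$ over $Z$, the following holds for every nonzero $\psi:\mathbb F_2^\ell\to\mathbb F$ supported on $Z$. If $f$ is a random $t$-sparse function, then $\sum_z\psi(z)f(z)$ is within total variation distance $e^{-t/\ell^2}$ of uniform.*

The proof counts functions that are sparse in both domains, in the spirit of the count of sparse low-rank matrices in [11]. It encodes them with the hashing sketch of [7].

**Proof** Let $\widehat\psi(u)=\sum_z\psi(z)\chi_u(z)$, and let $\delta(\psi)$ be the fraction of $u$ with $\widehat\psi(u)\ne0$. The test equals $\sum_rc_r\widehat\psi(u_r)$. Its summands are independent, and the law of each has both nontrivial complex Fourier coefficients equal to $1-\frac32\delta(\psi)$. It therefore suffices to show that, with high probability, every nonzero $\psi$ supported on $Z$ has $\delta(\psi)\ge\ell^{-2}$.

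Let $\mathcal H_s$ be the set of functions with support size $s\ge1$ and $\delta(\psi)<\ell^{-2}$. The translates of such a function span a space of dimension at most $\delta(\psi)2^\ell$. We can greedily choose at least $2^\ell/s$ translates, each covering a new point, and these are linearly independent. Hence $\mathcal H_s$ is empty for $s\le\ell^2$.

For larger $s$, choose $m$ with $8s\le2^m<16s$. Draw a uniform linear map $A:\mathbb F_2^\ell\to\mathbb F_2^m$ and a uniform $w\in\mathbb F_2^\ell$. Record $\widehat\psi(A^Ty+w)$ for every $y\in\mathbb F_2^m$. By Fourier inversion in $y$, this record determines, for each $z$,

$$\chi_w(z)\sum_{z':\,Az'=Az}\psi(z')\chi_w(z').$$

This equals $\psi(z)$ unless a different point of the support collides with $z$ under $A$. The probability of a collision is at most $1/8$.

Repeat the experiment $4\ell$ times independently and take majorities. By Hoeffding's inequality and a union bound, all of $\psi$ is recovered except with probability $2^\ell e^{-9\ell/8}$, which is at most $1/4$ for large $\ell$.

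The full record has $Q\le64s\ell$ symbols, each a value of $\widehat\psi$ at a uniform point. For $\psi\in\mathcal H_s$, Markov's inequality shows that at most $4Q/\ell^2$ of them are nonzero, with probability at least $3/4$.

By averaging, some fixed choice of the maps and shifts gives both properties for at least half of $\mathcal H_s$. These functions have distinct records. Counting strings of length $Q$ with at most $4Q/\ell^2$ nonzero symbols gives

$$|\mathcal H_s|\le2\exp\big(O(s\log\ell/\ell)\big).$$

A fixed member of $\mathcal H_s$ is supported on $Z$ with probability $\rho^s$. The probability that any of them is supported on $Z$ is therefore at most

$$\sum_{s>\ell^2}|\mathcal H_s|\,\rho^s=o(1).\qquad\square$$

For $t=\ell^4$ the bias is at most $e^{-\ell^2}$, which is negligible even in the table length $2^\ell$. This supports $(\rho,4)$-hardness for every $\rho<1$, but it does not prove hardness against nonlinear tests.

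## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[2] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

[3] M. Bombar, G. Couteau, A. Couvreur, and C. Ducros. Correlated pseudorandomness from the hardness of quasi-abelian decoding. In *CRYPTO*, 2023.

[4] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. J. Wu. Exploring crypto dark matter: New simple PRF candidates and their applications. In *TCC*, 2018.

[5] C. Bouillaguet, C. Delaplace, M. Hamdad, and D. Vergnaud. Practical cryptanalysis of pseudorandom correlation generators based on quasi-abelian syndrome decoding. *Cryptology ePrint Archive*, 2025.

[6] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9, 2009.

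[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[8] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

[9] F. Chung, L. Lu, and V. Vu. The spectra of random graphs with given expected degrees. *Internet Mathematics*, 1(3), 2003.

[10] O. Goldreich. Candidate one-way functions based on expander graphs. *ECCC*, 2000.

[11] A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. *IEEE Transactions on Information Theory*, 64, 2018.

[12] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[13] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[14] Y. Ishai, M. Prabhakaran, and A. Sahai. Secure arithmetic computation with no honest majority. In *TCC*, 2009.

[15] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. arXiv:2008.09317, 2020.

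[16] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.

[17] F. J. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 16, 2015.

[18] R. Meka, P. Jain, and I. S. Dhillon. Matrix completion from power-law distributed samples. In *NIPS*, 2009.

[19] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16, 1996.

[20] J. Saunderson, M. Fazel, and B. Hassibi. Simple algorithms and guarantees for low rank matrix completion over $\mathbb F_2$. In *ISIT*, 2016.

[21] M. Soleymani, Q. Liu, H. Mahdavifar, and L. Balzano. Matrix completion over finite fields: Bounds and belief propagation algorithms. arXiv:2308.11078, 2023.

[22] V. Y. F. Tan, L. Balzano, and S. C. Draper. Rank minimization over finite fields: Fundamental limits and coding-theoretic interpretations. arXiv:1104.4302, 2011.

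[23] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
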